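# Effect of Task Shape on the Number of Non-Forgetting Tasks: The Cover–Gardner Capacity Holds for Arbitrary Loss Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mirhosseini's spherical model of continual learning, each task accepts a geodesic ball of parameters, and forgetting can be avoided as long as the balls share a point. We find the best possible guarantee of this kind and show that it needs no assumption on the shape of the accepted regions. Let each of $T$ tasks accept an arbitrary Borel subset of $\mathbb S^{d-1}$, in an independent uniformly random orientation, with measure at least that of a ball of radius $r=r(d)\le\pi/2$. We prove that the regions share a point with probability tending to one whenever $T\le(1-\epsilon)T^*$, where $T^*=d/\mathbb E(G+\sqrt d\cos r)_+^2$ and $G$ is standard normal. Balls fail at $(1+\epsilon)T^*$. In particular, any $(2-\epsilon)d$ independently rotated sets of measure $1/2$ have a common point with high probability. This extends the Wendel–Cover theorem from hemispheres to all sets. The main tool is a non-asymptotic lower-tail inequality for the measure of the intersection of two randomly rotated sets. It has the optimal exponent even when both sets are exponentially small.

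## I. Introduction

A learner can finish a sequence of tasks without forgetting only if some parameter is acceptable for all of them. Continual learning therefore contains a set intersection problem, whose sets are in general neither convex nor connected [2]. Mirhosseini [1] makes this problem tractable on a high-dimensional sphere. If a loss has an isotropic Hessian and stays close to its quadratic approximation, its acceptable region is asymptotically a geodesic ball. When the centers come from a Neyman–Scott process, Theorem 1 of [1] shows that a fixed number $T$ of balls of angular radius at least $r>\arccos u'_\alpha$ intersect with high probability if
$$T<\frac1{\cos^2(r-\arccos u'_\alpha)},\tag{1}$$
where $u'_\alpha\in(0,1)$ measures the tightness of the clusters. Remark 1 of [1] argues, from the rank of the Hessians, that isotropy is the worst case.

We determine how far (1) can be improved, and we prove a strong form of that remark. Among all acceptable regions with the volume of a ball of radius $r\le\pi/2$, balls asymptotically allow the fewest tasks, namely
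$$T^*(d,r)=\frac d{\psi(\sqrt d\cos r)},\qquad \psi(m)=\mathbb E(G+m)_+^2 .\tag{2}$$
This number tends to $1/\cos^2r$ for fixed $r<\pi/2$ and equals $2d$ for $r=\pi/2$. The regions may differ from task to task and need only be measurable.

For balls, (2) is classical. The value $2d$ is due to Wendel [3] and Cover [4]. The general formula is Gardner's capacity of the perceptron [5], proved in [6], [7]. Known extensions rely on the structure of the constraints. The recent variational formula of [8] treats potentials that depend on one linear projection of the parameter, and the kinematic theory of [9] requires convexity.

Less is known for unstructured sets. Klartag and Regev [10] intersect one arbitrary set with a random equator, and Liu, Mohanty, Schramm and Yang [11] intersect one arbitrary set with random balls. Product mixing [14] allows several arbitrary sets, of measure at least $\exp(-cd^{1/3})$. The closest result to ours is that of Barnes, Özgür and Wu [12], developed for Cover's relay channel problem [13]. They show that a ball asymptotically minimizes the typical intersection with a random ball. Their rearrangement argument needs one of the two sets to be a ball. Here every set is arbitrary, and the number of sets may be proportional to $d$.

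The proof has two parts. First, we bound the loss of volume caused by one new task. We use heat flow with a function of two variables, as in Mossel and Neeman's proof of Gaussian noise stability [15]. The local exponents of our function satisfy the relation from Borell's reverse hypercontractivity [16]. Second, we replace the regions by balls one at a time. This part combines Neeman's multidimensional noise stability inequality [18] with Talagrand's positivity principle, in the form given by Panchenko [19]. Truncating the logarithm and adding one constraint at a time are standard devices in the study of the perceptron [17].

Section II describes the model, and Section III gives the inequality for two regions. Section IV derives the number of non-forgetting tasks and the information budget needed to learn them. The longer proofs are in the appendices.

*Notations*: We rescale the sphere of [1] to the unit sphere $\mathbb S\subset\mathbb R^d$, with uniform probability measure $\sigma$. The closed ball with center $\theta$ and angular radius $r$ is $B_\theta(r)$. A random rotation is a Haar-distributed element of $O(d)$. All sets and functions are Borel, logarithms are natural, $x_+=\max(x,0)$, and $G\sim\mathcal N(0,1)$. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. We write $X\ge Y-o_P(1)$ if $(Y-X)_+\to0$ in probability. Sets, radii and $T$ may depend arbitrarily on $d$.

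## II. Acceptable Loss Regions of Arbitrary Shape

Task $i$ has a deterministic *shape* $\mathcal A_i\subseteq\mathbb S$, which is its acceptable loss region when its optimum is placed at the first basis vector $e_1$. Its actual region is $U_i\mathcal A_i$. Given the task optima $\Theta_i$, the matrices $U_i$ are independent, and $U_i$ is uniform among the orthogonal maps with $U_ie_1=\Theta_i$.

The *volume radius* $r_i$ of task $i$ is defined by $\sigma(\mathcal A_i)=\sigma(B_{e_1}(r_i))$, and we put $\mathcal A_i^*=B_{e_1}(r_i)$. The feasible set and its counterpart for balls are
$$\mathcal K_t=\bigcap_{i\le t}U_i\mathcal A_i,\qquad \mathcal K_t^*=\bigcap_{i\le t}U_i\mathcal A^*_i=\bigcap_{i\le t}B_{\Theta_i}(r_i).$$
The second is the feasible set of [1].

In [1], the optima are sampled uniformly without replacement from a Neyman–Scott process $\Phi$. Its parents form a Poisson process of fixed intensity $\lambda$ on the sphere of radius $\sqrt d$. Each parent has a Poisson number of von Mises–Fisher offspring, with fixed mean $\bar n>0$.

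**Proposition 1.** *If $T\le d^2$, then for any concentration parameter, the law of $(U_1,\dots,U_T)$ is within total variation distance $o(1)$ of the law of $T$ independent random rotations.*

*Proof.* See Appendix A.

From now on, $U_1,\dots,U_T$ are independent random rotations. By Proposition 1, the asymptotic results below also hold for the sampling model of [1].

## III. Intersection of Two Randomly Oriented Regions

For $f:\mathbb S\to[0,1]$, define
$$c_f=\Big(1-\Big(\int f\,d\sigma\Big)^{2/d}\Big)^{1/2},$$
and write $c_{\mathcal A}$ when $f$ is the indicator of $\mathcal A$. For a set of fixed volume radius $r<\pi/2$, we have $c_{\mathcal A}\to\cos r$.

**Theorem 1.** *Let $d\ge4$, and let $f,g:\mathbb S\to[0,1]$ have means $a,b>0$. For a random rotation $U$, put $Z=\int f(w)g(U^{-1}w)\,\sigma(dw)$. If $\tau\in[0,1)$ satisfies*
$$V:=1-\frac{c_f^2+c_g^2+2\tau c_fc_g}{1-\tau^2}>0,$$
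*then*
$$\mathbb E\Big(1-\frac Z{V^{d/2}}\Big)_+\le\frac4{V^3}\sqrt{\frac{\log(e/a)\log(e/b)}d}\;(1-\tau^2)^{d/2-3}.\tag{3}$$

*Proof.* See Appendix B.

Taking $\tau$ small shows that for every fixed $\delta>0$ and any two sets,
$$\sigma(\mathcal A\cap U\mathcal B)^{2/d}\ge\sigma(\mathcal A)^{2/d}+\sigma(\mathcal B)^{2/d}-1-\delta$$
except with exponentially small probability. When $\mathcal B$ is a ball, this recovers the exponent of [12].

*Remark 1 (Optimality of the exponent).* Take two balls of fixed radii below $\pi/2$, with cosines $c,c'$ and independent uniform centers $\Theta,\Theta'$. For $\tau'\in(\tau,1)$, the event $\langle\Theta,\Theta'\rangle\le-\tau'$ has probability $(1-\tau'^2)^{d/2+o(d)}$. On this event, the intersection lies in a ball around the direction of $(c+\tau'c')\Theta+(c'+\tau'c)\Theta'$ whose squared cosine is $(c^2+c'^2+2\tau'cc')/(1-\tau'^2)$. Its measure is then $o(V^{d/2})$. Letting $\tau'\downarrow\tau$ shows that the exponential rate in (3) cannot be improved.

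The prefactor in (3) also matters. It stays bounded when one set is exponentially small and the other has constant measure. This is what allows a linear number of tasks, and we use it in the following form.

**Lemma 1.** *Let $\epsilon\in(0,1)$ and $d\ge12$. Let $f:\mathbb S\to[0,1]$ have mean $a$, and let $c=c_{\mathcal A}$ satisfy $c_f^2+c^2\le1-\epsilon$. For $0\le\tau\le\epsilon/8$, we have $a^{2/d}-(c+2\tau)^2\ge\epsilon/4$ and*
$$\mathbb P\Big[\int_{U\mathcal A}f\,d\sigma\le\tfrac12\big(a^{2/d}-(c+2\tau)^2\big)^{d/2}\Big]\le C_\epsilon(1+c\sqrt d)\,e^{-d\tau^2/4},$$
*where $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* See Appendix B.

## IV. Number of Tasks under the Non-Forgetting Constraint

### A. Volume of the Feasible Set

When there are $o(d)$ tasks, task $i$ uses up at most $\cos^2r_i$ of a total allowance of one, whatever its shape.

**Theorem 2.** *Let $r_i\le\pi/2$ for all $i$, put $S_t=\sum_{i\le t}\cos^2r_i$, and fix $\epsilon\in(0,1)$.*

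*(i) If $T=o(d)$ and $S_T\le1-\epsilon$, then for all shapes,*
$$\min_{t\le T}\big(\sigma(\mathcal K_t)^{2/d}-(1-S_t)\big)\ge-o_P(1).$$

*(ii) If $S_T\le1-\epsilon$, then $\sigma(\mathcal K_T^*)^{2/d}\le1-S_T+o_P(1)$. If $S_T\ge1+\epsilon$, then $\mathcal K_T^*=\emptyset$ with high probability.*

*Proof.* See Appendix C.

When $T$ is proportional to $d$, the error terms in Lemma 1 accumulate and change the threshold. Balls nevertheless remain extremal.

**Theorem 3.** *Fix $b\in(0,1)$ and $\beta,L>0$. If $T\le\beta d$ and $\sigma(\mathcal A_i)\ge b$ for all $i$, then*
$$\frac1d\log\big(\sigma(\mathcal K_T)+e^{-Ld}\big)\ge\frac1d\log\big(\sigma(\mathcal K^*_T)+e^{-Ld}\big)-o_P(1).$$

*Proof.* See Appendix D.

Theorem 3 allows unequal measures, including measures above $1/2$. Since $L$ is arbitrary, every exponential lower bound on the volume for balls transfers to all shapes.

*Remark 2.* The comparison fails for a single step. If $\mathcal K=-\mathcal K$, a hemisphere always retains exactly half of $\mathcal K$. Another set of measure $1/2$ retains a random fraction with mean $1/2$, which is worse in expected logarithm. The obstruction comes from pairs of points of $\mathcal K$ with negative inner product. We use the positivity principle to make such pairs rare.

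### B. Sharp Number of Tasks without Forgetting

**Theorem 4.** *Let $r=r(d)\in(0,\pi/2]$, let $T^*$ be given by (2), and fix $\epsilon\in(0,1)$.*

*(i) If $T\le(1-\epsilon)T^*$ and every shape has volume radius at least $r$, then $\mathbb P[\sigma(\mathcal K_T)>0]\to1$.*

*(ii) If $T\ge(1+\epsilon)T^*$ and every shape is the ball $B_{e_1}(r)$, then $\mathbb P[\mathcal K_T\ne\emptyset]\to0$.*

*Proof.* See Appendix E.

Part (i) is the new statement. Part (ii) is essentially the classical converse, and it shows that no guarantee in terms of $r$ can be better.

*Example 1 (Median tolerance)*: Let the losses be arbitrary measurable functions, and let each task accept the parameters whose loss is at most its median under $\sigma$. Then $r_i\ge\pi/2$, so with high probability one parameter is acceptable for all of $(2-\epsilon)d$ tasks. At this radius the right side of (1) is the constant $1/(1-u_\alpha'^2)$.

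*Example 2 (Anisotropic Hessians)*: In geodesic coordinates $v$ at its optimum, let a task accept $\{v:\|v\|<\pi,\ v^\top\mathbf Hv\le2\eta\}$. Here $\eta$ is the tolerance of [1], and $\mathbf H\succeq0$ has mean eigenvalue at most $\bar\lambda$. Suppose that $\bar r=\sqrt{2\eta/\bar\lambda}<\pi/2$ is fixed. By Markov's inequality, a fraction at least $\delta/(1+\delta)$ of the unit directions $u$ satisfy $u^\top\mathbf Hu\le(1+\delta)\bar\lambda$. The region contains that fraction of the ball of radius $\bar r/\sqrt{1+\delta}$, so its volume radius is at least $\bar r-o(1)$. Hence any fixed number $T<1/\cos^2\bar r$ of such tasks is feasible with high probability, however large the top eigenvalues are. Isotropic Hessians attain this threshold.

### C. Information Budget of the Learning Channels

In [1], the parameter $W_t$ is drawn from a channel $Q_t$ that sees the previous feasible set and the new task. The channel must obey $D(Q_t\|\sigma)\le\rho_t$ for every input. Theorem 2 identifies the budget that works for all shapes.

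**Corollary 1.** *Under the assumptions of Theorem 2(i), put $\rho_t^*=-\frac d2\log(1-S_t)$ and fix $\delta>0$. For all shapes, there are channels with budgets $\rho_t=\rho_t^*+\delta d$ such that $\mathbb P[W_t\in\mathcal K_t\text{ for all }t\le T]\to1$. For balls, $\rho_T\le\rho_T^*-\delta d$ forces $\limsup\mathbb P[W_T\in\mathcal K_T]<1$.*

*Proof.* Let $Q_t$ be uniform on $\mathcal K_t$ if $\sigma(\mathcal K_t)\ge e^{-\rho_t}$, and let $Q_t=\sigma$ otherwise. The budget always holds. By Theorem 2(i), the first case occurs for all $t$ with high probability. Conversely, data processing gives $Q_T(\mathcal K_T)\log(1/\sigma(\mathcal K_T))\le\rho_T+\log2$. Combine this with Theorem 2(ii) and $\rho_T^*=O(d)$. ∎

## V. Conclusion

For independently oriented tasks, the volumes of the acceptable regions alone guarantee a common parameter, and geodesic balls are the extremal case. The bound (1) can be raised to the Cover–Gardner value (2), for all measurable losses and all $r\le\pi/2$, and no further. For larger radii and $T=O(d)$, Theorem 3 still reduces the volume question to balls, but we give no formula for the threshold. Our results concern existence and volume. They do not provide an efficient way to find a feasible parameter.

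## Appendix A: Proof of Proposition 1

The expected number of parents is $\Lambda=\lambda|\mathbb S^{d-1}(\sqrt d)|=(2\pi e)^{d/2+o(d)}$. The number of offspring $|\Phi|$ has mean $\bar n\Lambda$ and variance $\bar n(1+\bar n)\Lambda$. Hence $|\Phi|\ge\bar n\Lambda/2+1$ with high probability.

Condition on cluster sizes $C_j$ for which this holds. The probability that two sampled optima share a parent is at most
$$\binom T2\frac{\sum_jC_j(C_j-1)}{(\bar n\Lambda/2)^2}.$$
Since $\mathbb E\sum_jC_j(C_j-1)=\bar n^2\Lambda$, this bound has expectation at most $2T^2/\Lambda\to0$.

Given the cluster sizes and the sampled labels, the parents are independent and uniform. If the sampled parents are distinct, the optima are therefore independent, and they are uniform by rotational invariance. The $U_i$ are then independent and Haar distributed. ∎

## Appendix B: Proofs of Theorem 1 and Lemma 1

Both sides of (3) are continuous under $L^2$ convergence of $f$ and $g$, and $V>0$ is an open condition. We may thus assume that $f$ and $g$ are smooth, with values in a compact subset of $(0,1)$. Put
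$$N=\frac d2,\qquad\theta=\frac{\tau+c_fc_g}{(ab)^{1/d}},\qquad k=1-\theta^2 .$$
Then
$$(ab)^{1/N}k=(1-c_f^2)(1-c_g^2)-(\tau+c_fc_g)^2=(1-\tau^2)V.\tag{4}$$
In particular, $0<\theta<1$ and $k\ge(1-\tau^2)V$.

### A. The interpolating function

For $x,y\in(0,1)$, let $c(x)=\sqrt{1-x^{1/N}}$ and define
$$t(x,y)=\big(\theta(xy)^{1/(2N)}-c(x)c(y)\big)_+,\qquad J(x,y)=xy\Big(\frac k{1-t(x,y)^2}\Big)^N.$$
We have $0\le t\le\theta$ and $t(a,b)=\tau$. Together with (4), this gives
$$J(x,y)\le xy,\qquad J(a,b)=V^N.\tag{5}$$

The function $H(u,v)=\log J(e^u,e^v)$ is convex on $(-\infty,0)^2$. Indeed, $\theta e^{(u+v)/(2N)}$ is convex. The product $c(e^u)c(e^v)$ is concave, being the geometric mean of two positive concave functions. Finally, $z\mapsto-\log(1-z_+^2)$ is convex and nondecreasing on $(-\infty,1)$.

Let $\ell=c(y)/c(x)$. Where $t>0$,
$$2Nx\,\partial_xt=t+c(x)c(y)+(1-c(x)^2)\ell=t+\ell .$$
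It follows that $H$ has the locally Lipschitz partial derivatives
$$p=\partial_uH=\frac{1+t\ell}{1-t^2},\qquad q=\partial_vH=\frac{1+t/\ell}{1-t^2},$$
and these formulas also hold where $t=0$. Since $p-1=t\ell q$ and $q-1=tp/\ell$,
$$p,q\ge1,\qquad(p-1)(q-1)=t^2pq.\tag{6}$$
Concavity of $x^{1/N}$ gives $c(x)^2\ge(1-x)/N$. Therefore
$$pq=\frac{1+t^2+t(\ell+1/\ell)}{(1-t^2)^2}\le\frac{2(1+t\sqrt N)}{(1-t^2)^2\sqrt{(1-x)(1-y)}}.\tag{7}$$

### B. Heat flow for a fixed rotation

Let $f_s=e^{s\Delta}f$ and $g_s=e^{s\Delta}g$, where $\Delta$ is the spherical Laplacian. Put $g_s^U=g_s\circ U^{-1}$, $u=\log f_s$, $v=\log g_s^U$, and
$$F(s)=\int J(f_s,g_s^U)\,d\sigma .$$
By (5), $F(0)\le Z$ and $F(\infty)=V^N$. We have $\partial_su=\Delta u+\|\nabla u\|^2$, and likewise for $v$. Integration by parts gives
$$F'(s)=\int J\Big(p\|\nabla u\|^2+q\|\nabla v\|^2-\|p\nabla u+q\nabla v\|^2-\langle\nabla p,\nabla u\rangle-\langle\nabla q,\nabla v\rangle\Big)d\sigma .$$
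Here $p$ and $q$ are evaluated at $(f_s,g^U_s)$ and are Lipschitz on $\mathbb S$.

The gradient of the convex function $H$ is monotone, so $\langle\nabla p,\nabla u\rangle+\langle\nabla q,\nabla v\rangle\ge0$ almost everywhere. By (6) and the inequality of arithmetic and geometric means,
$$p(p-1)\|\nabla u\|^2+q(q-1)\|\nabla v\|^2\ge2tpq\|\nabla u\|\|\nabla v\| .$$
Substituting these two facts and integrating in $s$, we obtain
$$(V^N-Z)_+\le2\int_0^\infty\!\!\int\frac{k^Npq}{(1-t^2)^N}\Big(-\langle\nabla f_s,\nabla g_s^U\rangle-t\|\nabla f_s\|\|\nabla g^U_s\|\Big)_+d\sigma\,ds.\tag{8}$$

### C. Averaging over the rotation

Fix $w\in\mathbb S$. The point $w'=U^{-1}w$ is uniform. Given $w'$, the values of $t,p,q$ are determined, and $\nabla g_s^U(w)=U\nabla g_s(w')$ has a uniform direction in $w^\perp$. The conditional expectation of the positive part in (8) is thus
$$\varphi(t)\,\|\nabla f_s(w)\|\|\nabla g_s(w')\|,\qquad\varphi(t)=\mathbb E(\xi-t)_+,$$
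where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

The density of $\xi$ is $(1-z^2)^{N-2}$ times $\Gamma(N-\frac12)/(\sqrt\pi\,\Gamma(N-1))$, and this constant is at most $\sqrt{(N-1)/\pi}$. For $z\ge t$, we have both $z-t\le z$ and, if $t>0$, $z-t\le z(z^2-t^2)/(2t^2)$. Integrating each bound gives
$$\varphi(t)\le\frac{(1-t^2)^{N-1}}{\sqrt{2\pi(d-2)}}\min\Big\{1,\frac1{dt^2}\Big\}.$$
Since $2(d-2)\ge d$ and $1+1/\sqrt2<\sqrt\pi$, it follows that
$$(1+t\sqrt N)\,\varphi(t)\le\frac{(1-t^2)^{N-1}}{\sqrt d}.\tag{9}$$
Combining (7), (8), (9) and $1-t^2\ge k$ yields
$$\mathbb E(V^N-Z)_+\le\frac{4k^{N-3}}{\sqrt d}\int_0^\infty I_f(s)I_g(s)\,ds,\qquad I_f(s)=\int\frac{\|\nabla f_s\|}{\sqrt{1-f_s}}\,d\sigma.\tag{10}$$

Let $h$ be the binary entropy function. By the Cauchy–Schwarz inequality,
$$I_f(s)^2\le a\int\frac{\|\nabla f_s\|^2}{f_s(1-f_s)}\,d\sigma=a\,\frac{\mathrm d}{\mathrm ds}\int h(f_s)\,d\sigma .$$
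Hence $\int_0^\infty I_f^2\,ds\le a\,h(a)\le a^2\log(e/a)$, and similarly for $g$. Applying Cauchy–Schwarz in (10) gives
$$\mathbb E(V^N-Z)_+\le4k^{N-3}ab\sqrt{\frac{\log(e/a)\log(e/b)}d}.$$
By (4), $k^Nab=V^N(1-\tau^2)^N$ and $k^{-3}\le V^{-3}(1-\tau^2)^{-3}$. This proves (3). ∎

### D. Proof of Lemma 1

Apply Theorem 1 with $g=\mathbf 1_{\mathcal A}$. For $\tau\le\epsilon/8$, we have $(c+\tau c_f)/\sqrt{1-\tau^2}\le(c+\tau)(1+\tau^2)\le c+2\tau$. Therefore
$$V=a^{2/d}-\frac{(c+\tau c_f)^2}{1-\tau^2}\ge a^{2/d}-(c+2\tau)^2\ge\epsilon-4\tau-4\tau^2\ge\frac\epsilon4 .$$
Moreover,
$$\log\frac1a\le\frac d2\log\frac1\epsilon,\qquad\log\frac1b\le\frac{dc^2}{2\epsilon},\qquad(1-\tau^2)^{d/2-3}\le e^{-d\tau^2/4}.$$
The lemma now follows from (3), because $\mathbb P[Z\le V^{d/2}/2]\le2\,\mathbb E(1-Z/V^{d/2})_+$. ∎

## Appendix C: Proof of Theorem 2

### A. Lower bound for arbitrary shapes

Let $c_i=c_{\mathcal A_i}$. One coordinate of a uniform point of $\mathbb S$ has density at least $c_0\sqrt d\,(1-z^2)^{d/2}$, for an absolute constant $c_0>0$. Integrating over $[\cos r_i,\cos r_i+d^{-1/2}]$ gives $c_i^2\le(\cos r_i+d^{-1/2})^2+C/d$. Hence, uniformly in $t\le T$,
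$$\sum_{i\le t}c_i^2\le\big(\sqrt{S_t}+\sqrt{T/d}\big)^2+CT/d=S_t+o(1).\tag{11}$$
In particular, $\sum_{i\le T}c_i^2\le1-3\epsilon/4$ for large $d$.

Put $D_t=1-\sigma(\mathcal K_t)^{2/d}$, with $D_0=0$, and
$$X_t=(D_t-D_{t-1}-c_t^2)_+\,\mathbf 1\{D_{t-1}+c_t^2\le1-\epsilon/2\}.$$
Condition on $\mathcal K_{t-1}$ and apply Lemma 1 with $\epsilon/2$. Since $2^{-2/d}\ge1-2/d$, we get, for $\tau\le\epsilon/16$,
$$\mathbb P\big[X_t>4\tau c_t+4\tau^2+2/d\big]\le C_{\epsilon/2}(1+c_t\sqrt d)\,e^{-d\tau^2/4}.$$

Fix $\gamma\in(0,\epsilon/32)$ and take $\tau=\gamma c_t+z$, with $0\le z\le\epsilon/32$. Then
$$4\tau c_t+4\tau^2\le7\gamma c_t^2+3z^2/\gamma,\qquad(1+c_t\sqrt d)\,e^{-d\gamma^2c_t^2/4}\le2/\gamma .$$
Consequently,
$$\mathbb P\big[X_t>7\gamma c_t^2+2/d+3z^2/\gamma\big]\le(2C_{\epsilon/2}/\gamma)\,e^{-dz^2/4}.$$
Integrating this tail and using $X_t\le1$ gives $\mathbb EX_t\le7\gamma c_t^2+C(\epsilon,\gamma)/d$. Thus $\mathbb E\sum_tX_t\le7\gamma+o(1)$. Since $\gamma$ is arbitrary, $\sum_tX_t\to0$ in probability.

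On the event $\sum_tX_t\le\epsilon/4$, induction on $t$ shows that every indicator in the definition of $X_t$ equals one and that $D_t\le\sum_{i\le t}(c_i^2+X_i)$. With (11), this proves (i).

### B. Upper bound for balls

We may assume that $S_T>0$. Let $y=\sum_i(\cos r_i)\Theta_i$. Then $\|y\|^2$ has mean $S_T$ and variance at most $2S_T^2/d$. Every $w\in\mathcal K_T^*$ satisfies
$$\Big\langle w,\frac y{\|y\|}\Big\rangle\ge\frac{S_T}{\|y\|}=\sqrt{S_T}\,(1+o_P(1)).$$
If $S_T\ge1+\epsilon$, this is impossible with high probability. If $S_T\le1-\epsilon$, the volume bound follows from $\sigma(B_\theta(r))\le\sin^{d-1}r$ for $r\le\pi/2$. ∎

## Appendix D: Proof of Theorem 3

We use two published results.

**Theorem 5** (Neeman [18]). *Let $\mathbf R$ be a $j\times j$ correlation matrix with nonnegative entries, and let $(G_1,\dots,G_j)$ be centered Gaussian with covariance $\mathbf R\otimes\mathbf I_d$. If $\mathcal C\subseteq\mathbb R^d$ and a half-space $\mathcal D$ have the same standard Gaussian measure, then*
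$$\mathbb P[G_i\in\mathcal C\text{ for all }i]\le\mathbb P[G_i\in\mathcal D\text{ for all }i].$$

For a probability measure $\nu$ on $\mathbb S$ and a bounded function $\phi$, let $\nu_\phi$ be the probability measure proportional to $e^\phi\nu$.

**Theorem 6** (Positivity principle [19, Corollary 1]). *For each $\zeta>0$ there is $M<\infty$ with the following property. For every $d$ and every distribution $\Pi$ on probability measures on $\mathbb S$, there is a deterministic function $\phi$ with $\sup|\phi|\le M\sqrt d$ and*
$$\int\nu_\phi^{\otimes2}\{\langle w,w'\rangle\le-\zeta\}\,\Pi(d\nu)\le\zeta .$$

### A. Comparison for finitely many points

For unit vectors $w_1,\dots,w_j$ with Gram matrix $\mathbf R$, the probability
$$P_{\mathcal E}(\mathbf R)=\mathbb P[w_i\in U\mathcal E\text{ for all }i]$$
depends only on $\mathbf R$ and the set $\mathcal E$. Let $\mathcal E^*$ be a ball with the same measure as $\mathcal E$.

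**Lemma 2.** *For all $n\in\mathbb N$ and $\gamma,\delta>0$, there are $\zeta>0$ and $d_0$ with the following property. Suppose that $d\ge d_0$, $j\le n$, $\lambda_{\min}(\mathbf R)\ge\gamma$, and all entries of $\mathbf R$ are at least $-\zeta$. Then $P_{\mathcal E}(\mathbf R)\le P_{\mathcal E^*}(\mathbf R)+\delta$ for every $\mathcal E\subseteq\mathbb S$.*

*Proof.* We first prove a continuity estimate that is uniform in $\mathcal E$. Related eigenvalue estimates appear in [10], [20]. Let $\mathbf R'$ be a correlation matrix whose entries differ from those of $\mathbf R$ by at most $\epsilon'\le\gamma/(2n)$. We claim that for $d\ge2n$,
$$|P_{\mathcal E}(\mathbf R)-P_{\mathcal E}(\mathbf R')|\le C(n,\gamma)\,(\epsilon'+d^{-1/2}).\tag{12}$$

Change one symmetric pair of entries at a time. All intermediate matrices have least eigenvalue at least $\gamma/2$, so it suffices to treat a change of the $(1,2)$ entry. Put $X_i=U^{-1}w_i$ and condition on $X_3,\dots,X_j$, whose law is unaffected by the change. For $i=1,2$, write $X_i=m_i+s_iY_i$. Here $m_i$ is the projection onto the span of the conditioned vectors, and $Y_i$ is a unit vector orthogonal to that span.

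The vectors $m_i$ and the lengths $s_i$ are the same for both matrices. The pair $(Y_1,Y_2)$ is uniform among pairs with a prescribed inner product, equal to $x$ for one matrix and $x'$ for the other. The Gram matrix of $s_1Y_1,s_2Y_2$ is a Schur complement, so its least eigenvalue is at least $\gamma/2$. It follows that
$$s_i^2\ge\gamma/2,\qquad1-|x|\ge\gamma/2,\qquad|x-x'|\le2\epsilon'/\gamma .$$

The conditional probability that $X_1,X_2\in\mathcal E$ has the form $\langle f_1,\mathsf A_xf_2\rangle$. Here $f_1,f_2$ are indicators on the unit sphere of $\mathbb R^{d-j+2}$, and $\mathsf A_x$ averages over the points at inner product $x$. On spherical harmonics of degree $l$, this operator has eigenvalue $\mathbb E(x+\mathrm i\sqrt{1-x^2}\,\xi)^l$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-j+1}$ (see [20, Lemma 2.1]). For complex $|z|\le1$, we have $|z^l-x^l|\le|z-x|/(1-|x|)$. Therefore
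$$\|\mathsf A_x-\mathsf A_{x'}\|_{\mathrm{op}}\le\frac{|x-x'|+2\,\mathbb E|\xi|}{1-|x|},$$
which proves (12).

Now let $\zeta\le\gamma/(6n)$. The correlation matrix $\mathbf R_+=(\mathbf R+\zeta\mathbf 1\mathbf 1^\top)/(1+\zeta)$ has nonnegative entries, each within $2\zeta$ of the corresponding entry of $\mathbf R$. Take Gaussian vectors $G_i$ with covariance $\mathbf R_+\otimes\mathbf I_d$, and let $\hat{\mathbf R}$ be the Gram matrix of the $G_i/\|G_i\|$. By Chebyshev's inequality, $\hat{\mathbf R}$ is entrywise within $3\zeta$ of $\mathbf R$ with probability $1-o(1)$, uniformly in $\mathbf R$. By rotational invariance, $\mathbb P[G_i\in\operatorname{cone}\mathcal E\ \forall i]=\mathbb EP_{\mathcal E}(\hat{\mathbf R})$. Thus (12) gives
$$\big|\mathbb P[G_i\in\operatorname{cone}\mathcal E\ \forall i]-P_{\mathcal E}(\mathbf R)\big|\le3C(n,\gamma)\zeta+o(1),\tag{13}$$
and the same bound holds for $\mathcal E^*$.

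Up to a rotation, $\operatorname{cone}\mathcal E^*=\{y:y_1\ge z\|y\|/\sqrt d\}$ for some $z$. Under the Gaussian measure, $\|y\|/\sqrt d\to1$ in probability. Hence this cone differs from $\{y_1\ge z\}$ by a set of Gaussian measure $o(1)$, uniformly in $z$. It then also differs by measure $o(1)$ from the parallel half-space of measure exactly $\sigma(\mathcal E)$. Theorem 5 and (13) give
$$P_{\mathcal E}(\mathbf R)\le P_{\mathcal E^*}(\mathbf R)+6C(n,\gamma)\zeta+o(1).$$
Choosing $\zeta$ small completes the proof. ∎

### B. The cost of one task has bounded second moment

For $f:\mathbb S\to[0,1]$ with mean $a$, and a set $\mathcal A$ with $\sigma(\mathcal A)\ge b$, define
$$\mathcal F(f)=\log\big(a+e^{-Ld}\big),\qquad Y(f,\mathcal A)=\mathcal F(f)-\mathcal F(f\mathbf 1_{U\mathcal A})\in[0,Ld+1].$$
We claim that for large $d$, uniformly in $f$ and $\mathcal A$,
$$\mathbb E\,Y(f,\mathcal A)^2\le C_0=C_0(b,L).\tag{14}$$

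If $a\le e^{-2Ld}$, then $Y\le e^{-Ld}$. Otherwise $a^{2/d}\ge e^{-4L}$, while $c_{\mathcal A}^2\le2\log(1/b)/d$. So Lemma 1 applies with $\epsilon=e^{-4L}/2$. Outside the event in that lemma,
$$Y\le\log\frac a{\int_{U\mathcal A}f\,d\sigma}\le\log2+\frac{2d(c_{\mathcal A}+2\tau)^2}\epsilon .$$
Hence $\mathbb P[Y>C(1+d\tau^2)]\le Ce^{-d\tau^2/4}$ for $\tau\le\epsilon/8$, with $C=C(b,L)$. Together with $Y\le Ld+1$, this proves (14).

### C. Replacing one region by a ball

Fix $\delta>0$ and suppose that $a>e^{-2Ld}$. Let $\mu=f\sigma/a$, $\chi=a/(a+e^{-Ld})$ and $\mathcal E=\mathcal A^c$. Then
$$Y(f,\mathcal A)=-\log\big(1-\chi\mu(U\mathcal E)\big)=\sum_{j\ge1}\frac{\chi^j}j\,\mu(U\mathcal E)^j .$$
The terms with $j>n$ sum to at most $(1-e^{-Y})^nY$. By (14), the expectation of this quantity is at most $y(1-e^{-y})^n+C_0/y$ for every $y>0$. Choose $n=n(b,L,\delta)$ so that this expectation is at most $\delta$.

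Let $\mathcal A^*$ be a ball with the measure of $\mathcal A$. Its complement is a ball up to a null set, and the series for $Y(f,\mathcal A^*)$ has nonnegative terms. Therefore
$$\mathbb EY(f,\mathcal A)-\mathbb EY(f,\mathcal A^*)\le\delta+\sum_{j\le n}\frac1j\int\big(P_{\mathcal E}(\mathbf R)-P_{\mathcal E^*}(\mathbf R)\big)_+\,d\mu^{\otimes j},\tag{15}$$
where $\mathbf R$ is the Gram matrix of the $j$ integration variables.

These Gram matrices are well conditioned. The squared distance from a uniform point to a fixed subspace of dimension $1\le i<n$ has the law $\mathrm{Beta}(\frac{d-i}2,\frac i2)$. So the distance is below $z=e^{-2L-1}$ with probability $z^de^{o(d)}$. Since $\mu\le e^{2Ld}\sigma$, the same event has $\mu$-probability at most $e^{-d+o(d)}$. Exposing the points one at a time gives $\det\mathbf R\ge z^{2n}$ outside a set of $\mu^{\otimes j}$-measure $o(1)$. All eigenvalues of $\mathbf R$ are at most $n$, so outside this set $\lambda_{\min}(\mathbf R)\ge\gamma:=z^{2n}n^{-n}$.

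Take $\zeta$ from Lemma 2 with parameters $n,\gamma,\delta/n$, and decrease it so that $\zeta\le\delta/n^2$. A union bound over pairs in (15) gives
$$\mathbb EY(f,\mathcal A)-\mathbb EY(f,\mathcal A^*)\le2\delta+n^2\mu^{\otimes2}\{\langle w,w'\rangle\le-\zeta\}+o(1),\tag{16}$$
uniformly in $f$ and $\mathcal A$. If instead $a\le e^{-2Ld}$, the left side of (16) is at most $e^{-Ld}$.

### D. Replacing all regions

For $t\le T$, the set
$$\mathcal H_t=\bigcap_{i<t}U_i\mathcal A_i\cap\bigcap_{t<i\le T}U_i\mathcal A_i^*$$
is independent of $U_t$. Let $\nu_t$ be the uniform probability measure on $\mathcal H_t$, or $\sigma$ if $\mathcal H_t$ is null. Let $\Pi$ be the law of $\nu_t$ when $t$ is uniform in $\{1,\dots,T\}$. Theorem 6 provides a deterministic function $\phi$ for this $\Pi$ and our $\zeta$. Put
$$\omega=e^{\phi-M\sqrt d}\in[e^{-2M\sqrt d},1],\qquad f_t=\omega\mathbf 1_{\mathcal H_t}.$$
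When $\mathcal H_t$ is not null, the measure $\mu$ associated with $f_t$ is $(\nu_t)_\phi$.

Since $\mathcal H_t\cap U_t\mathcal A_t=\mathcal H_{t+1}\cap U_{t+1}\mathcal A_{t+1}^*$, the following sum telescopes:
$$\mathbb E\mathcal F(\omega\mathbf 1_{\mathcal K_T^*})-\mathbb E\mathcal F(\omega\mathbf 1_{\mathcal K_T})=\sum_{t\le T}\big(\mathbb EY(f_t,\mathcal A_t)-\mathbb EY(f_t,\mathcal A_t^*)\big).$$
Apply (16) conditionally on each $\mathcal H_t$. By the choice of $\phi$, the sum is at most $T(2\delta+n^2\zeta+o(1))\le T(3\delta+o(1))$. Removing $\omega$ changes each value of $\mathcal F$ by at most $2M\sqrt d$. The constant $M$ does not depend on $d$, and $\delta$ is arbitrary. Hence
$$\mathbb E\mathcal F(\mathbf 1_{\mathcal K_T})\ge\mathbb E\mathcal F(\mathbf 1_{\mathcal K_T^*})-o(d).$$

Finally, by (14), omitting any one task changes $\mathcal F(\mathbf 1_{\mathcal K_T})$ by a quantity with second moment at most $C_0$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal F(\mathbf 1_{\mathcal K_T})\le C_0T$, and the same holds for $\mathcal K_T^*$. Chebyshev's inequality completes the proof. ∎

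## Appendix E: Proof of Theorem 4

We use the Gardner threshold in the following form.

**Theorem 7** ([6], [7]; for $m=0$, [3], [4]). *Fix $m\ge0$ and $\beta>0$, and let $g_1,\dots,g_{\lfloor\beta d\rfloor}$ be independent $\mathcal N(0,\mathbf I_d)$ vectors. The probability that some $x\in\mathbb S$ satisfies $\langle g_i,x\rangle\ge m$ for all $i$ tends to $1$ if $\beta\psi(m)<1$, and to $0$ if $\beta\psi(m)>1$.*

In (i), we shrink the shapes so that $r_i=r$ for all $i$. By passing to subsequences, we may assume in both parts that $\sqrt d\cos r\to m\in[0,\infty]$.

If $m=\infty$, then $T^*=(1+o(1))/\cos^2r=o(d)$, and both claims follow from Theorem 2.

Suppose that $m<\infty$, so that $T^*/d\to1/\psi(m)$. Write $\Theta_i=g_i/\|g_i\|$ with Gaussian vectors $g_i$. Uniformly over $O(d)$ indices, $\|g_i\|/\sqrt d\to1$ in probability.

For (ii), put $\beta=(1+\epsilon/2)/\psi(m)$ and choose $\delta>0$ with $\beta\psi((m-\delta)_+)>1$. With high probability, any point $x$ of the first $\lfloor\beta d\rfloor$ balls satisfies $\langle g_i,x\rangle\ge(m-\delta)_+$ for all $i\le\lfloor\beta d\rfloor$. Theorem 7 rules out such a point.

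For (i), we first show that $\sigma(\mathcal K_T^*)\ge e^{-L_0d}$ with high probability, for a constant $L_0$. Put $\beta=(1-\epsilon/2)/\psi(m)$ and choose $\delta>0$ with $\beta\psi(m+3\delta)<1$. By Theorem 7, with high probability there is $x\in\mathbb S$ such that $\sqrt d\,\langle\Theta_i,x\rangle\ge m+2\delta$ for all $i\le T$. Fix such centers and such an $x$.

Let $z\sim\mathcal N(0,\mathbf I_d)$. Šidák's inequality [21] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $|\langle\Theta_i,z\rangle|\le1$ for all $i$ with probability at least $2^{-T}$. Choose a constant $K$ such that $\mathbb P[\|z\|>K\sqrt d]\le2^{-\beta d-1}$. Then choose $s\in(0,1/K]$ such that
$$\frac{m+2\delta-s}{1+sK}\ge m+\delta .$$
For large $d$, with probability at least $2^{-T-1}$, the point $y=x+sz/\sqrt d$ satisfies $\|y\|\le2$ and $y/\|y\|\in\mathcal K_T^*$.

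The density of $y$ is at most $(d/(2\pi s^2))^{d/2}$, and the Euclidean ball of radius $2$ has volume at most $2^d(2\pi e/d)^{d/2}$. Therefore
$$\sigma(\mathcal K_T^*)\ge2^{-T-1}\Big(\frac s{2\sqrt e}\Big)^d\ge e^{-L_0d}.$$

Since $\sigma(\mathcal A_i)\to\mathbb P[G\ge m]>0$, Theorem 3 applies with $L=L_0+1$. With high probability it gives
$$\sigma(\mathcal K_T)\ge e^{-(L_0+1/2)d}-e^{-(L_0+1)d}>0 .\qquad∎$$

## References

[1] N. Mirhosseini, "Effect of spherical parameter space on number of non-forgetting tasks and capacity of continual learning," arXiv:2610.17453, 2026.

[2] J. Knoblauch, H. Husain, and T. Diethe, "Optimal continual learning has perfect memory and is NP-hard," in *Proc. ICML*, 2020.

[3] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[4] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

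[5] E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, vol. 21, 1988.

[6] M. Shcherbina and B. Tirozzi, "Rigorous solution of the Gardner problem," *Comm. Math. Phys.*, vol. 234, 2003.

[7] M. Stojnic, "Another look at the Gardner problem," arXiv:1306.3979, 2013.

[8] OpenAI, "The free energy of the spherical random perceptron," preprint, github.com/openai/math, 2026.

[9] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[10] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. STOC*, 2011.

[11] S. Liu, S. Mohanty, T. Schramm, and E. Yang, "Testing thresholds for high-dimensional sparse random geometric graphs," in *Proc. STOC*, 2022.

[12] L. P. Barnes, A. Özgür, and X. Wu, "An isoperimetric result on high-dimensional spheres," arXiv:1811.10533, 2018.

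[13] X. Wu, L. P. Barnes, and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[14] D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer, "Product mixing in compact Lie groups," in *Proc. STOC*, 2024.

[15] E. Mossel and J. Neeman, "Robust optimality of Gaussian noise stability," *J. Eur. Math. Soc.*, vol. 17, 2015.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[17] M. Talagrand, *Mean Field Models for Spin Glasses*, vols. I and II. Springer, 2011.

[18] J. Neeman, "A multidimensional version of noise stability," *Electron. Commun. Probab.*, vol. 19, 2014.

[19] D. Panchenko, "A note on Talagrand's positivity principle," *Electron. Commun. Probab.*, vol. 12, 2007; arXiv:0708.2453.

[20] V. Guruswami and S. Li, "Density Frankl–Rödl on the sphere," arXiv:2505.09839, 2025.

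[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.
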